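# Acyclic Voting and Random Dictatorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voting rule is *strongly acyclic* if, whatever the voters' utilities, every sequence of better replies from every initial profile ends in a Nash equilibrium. We study this property among deterministic and randomized rules that are anonymous and *robustly efficient*. The latter means that a candidate whom all voters rank below the same rival never wins, and a candidate whom all voters but one rank below the same rival wins with probability less than $1/3$.

Suppose there are at least six voters. We prove that with four or more candidates, the only such rule that is strongly acyclic is the uniform random dictatorship. With three candidates the same holds among neutral rules, while among tops-only rules the solutions are random order statistics with geometric weights. With three or more candidates, no deterministic rule qualifies. The proofs rest on a rigidity theorem for anonymous acyclic game forms.

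## 1 Introduction

Voters who see the current result of a poll, and may revise their ballots, play a game one better reply at a time. The first question about this process is whether it stops. Meir, Polukarov, Rosenschein and Jennings [2016] placed the question in the theory of acyclic game forms, where there are three levels of guarantee. *Weak acyclicity* says that some sequence of better replies reaches an equilibrium. *Restricted acyclicity* says that every order of play does, provided that voters choose their replies in a prescribed way. *Strong acyclicity*, or the finite improvement property (FIP), says that every sequence does. Only the last asks nothing of the voters beyond self-interest.

Strongly acyclic rules exist. Dictatorships are examples. So is the *priority rule*, which elects the first candidate in a fixed list who receives at least one vote. The familiar rules, on the other hand, have been shown to cycle, one rule or family at a time. These counterexamples leave open whether a better designed rule, perhaps a randomized one, could be both acceptable and strongly acyclic.

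This paper gives an axiomatic answer. For anonymous, efficient rules that a lone voter cannot override, the requirement of convergence leads to the same conclusions as the requirement of strategyproofness: impossibility in the deterministic case, and random dictatorship once there are four candidates.

### 1.1 Related work

**Acyclic game forms.** A game is FIP exactly when it has a generalized ordinal potential [Monderer and Shapley, 1996]; see Milchtaich [2026] for a recent account. Kukushkin [2011] proved that a deterministic game form guarantees an *ordinal* potential only if it is dictatorial. He also gave non-dictatorial FIP forms, including the priority rule. Boros et al. [2010] showed that a deterministic two-player form is FIP if and only if each $2\times2$ subform has a constant row or column. Lemma 2 below is the lottery version of the necessity of this condition. Meir et al. [2016] used error-correcting codes to obtain FIP forms that are not separable, which refuted a structural conjecture of Kukushkin. We know of no earlier axiomatic characterization of FIP voting rules with many voters.

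**Iterative voting.** Plurality with lexicographic tie-breaking converges under direct replies, but it is not FIP under either lexicographic or random tie-breaking [Meir et al., 2016]. Cycles for other scoring rules were found by Lev and Rosenschein [2012] and by Reyhani and Wilson [2012]. Koolyk et al. [2017] found cycles for the main non-scoring rules. Those examples use best replies and concern specified rules. Our cycles use better replies and concern all rules that satisfy the axioms.

**Strategyproofness.** With three or more candidates, the efficient strategyproof rules are the dictatorships [Gibbard, 1973; Satterthwaite, 1975] and their mixtures [Gibbard, 1977]. These theorems do not imply ours, because FIP and strategyproofness are incomparable. The priority rule is manipulable, and Section 3.1 exhibits a strategyproof rule that cycles.

The idea of examining profiles where three outcomes meet appears in the work of Isaksson, Kindler and Mossel [2012]. Lotteries over order statistics are familiar from single-peaked domains [Ehlers et al., 2002]. Our rigidity theorem resembles the classification of webs of straight lines by Graf and Sauer [1924], although we do not use it.

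### 1.2 Contribution and structure

Section 2 sets up the model and the geometric rules. Section 3 treats anonymous FIP game forms with arbitrary ballots and at least six voters. It shows that if such a form is two-dimensional at one interior point of a three-ballot domain, then it follows an explicit formula on that whole domain.

Section 4 proves the main result, Theorem 7. Among anonymous, robustly efficient rules with at least six voters and four candidates, only the uniform random dictatorship is FIP. For three candidates the theorem settles the neutral, tops-only and deterministic cases.

Section 5 shows that the axioms cannot be dropped. It also shows that, for three candidates, neither the constant $1/3$ nor the bound of six voters can be relaxed. Section 6 concludes.

## 2 Preliminaries

### 2.1 Game forms and voting rules

There are $n$ voters, a set $C$ of $m\ge3$ candidates, and a finite set $A$ of ballots. A *game form* $f$ maps each profile in $A^n$ to a lottery over $C$, viewed as a vector in $\mathbb R^C$. We write $f_x$ for the probability of $x$, and $\delta_x$ for the lottery that elects $x$ for sure. The form is *deterministic* if all its values are of the form $\delta_x$.

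The *tally* $s$ of a profile lists the number $s_p$ of voters who cast each ballot $p$. A form is *anonymous* if it depends only on the tally, and then we write $f(s)$. We identify a ballot with its unit vector, so that $r+2p$ is the tally $r$ with two more votes for $p$.

A *voting rule* is a game form whose ballots are the strict rankings of $C$. It is *neutral* if it commutes with renaming the candidates. It is *tops-only* if it depends only on the first candidate $\mathrm{top}(p)$ of each ballot.

A candidate $y$ is *dominated* in a profile if some candidate $x$ is above $y$ on all $n$ ballots. It is *almost dominated* if some $x$ is above $y$ on at least $n-1$ ballots.

**Definition.** A voting rule is *efficient* if dominated candidates get probability $0$. It is *robustly efficient* if, in addition, each almost dominated candidate gets probability less than $1/3$.

A deterministic rule is robustly efficient exactly when it never elects an almost dominated candidate. For $n>m$, Plurality, Borda and Maximin have this property under any tie-breaking.

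### 2.2 Incentives and acyclicity

Voter $i$ has a utility vector $u_i\in\mathbb R^C$ and values a lottery $X$ at $u_i\cdot X$. A *better reply*, or *step*, is a change of one voter's ballot that strictly raises her value. It is a *best reply* if no other ballot raises her value more.

A game form is *FIP* if no choice of utilities admits a cycle of better replies. It is *FBRP* if no choice admits a cycle of best replies. A better-reply cycle survives small perturbations of the utilities, so excluding ties in utility does not change the class of FIP forms. For deterministic forms only the induced rankings matter, and we recover the definitions of Meir et al. [2016].

### 2.3 Geometric rules

For $\rho>0$ let $[k]_\rho=1+\rho+\dots+\rho^{k-1}$, with $[0]_\rho=0$. Fix a linear order on $C$. The *geometric rule* with ratio $\rho$ sorts the $n$ top choices in this order, and elects the $k$-th with probability
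$$w_k=\rho^{k-1}/[n]_\rho .$$
Reversing the order and replacing $\rho$ by $1/\rho$ gives the same rule, so we may take $\rho\ge1$. The rule is then robustly efficient exactly when $w_n<1/3$.

The case $\rho=1$ is the *uniform random dictatorship* $f^{RD}$. The limit $\rho\to\infty$ is a priority rule.

**Proposition 1.** *The rule $f^{RD}$ is FIP for every $m$. For $m=3$, every geometric rule is FIP.*

*Proof.* Under $f^{RD}$, each step raises the mover's utility for the top candidate on her own ballot. Hence there is no cycle.

For the second claim, let the order be $a<c<b$, and shift each utility vector so that $u(c)=0$. Suppose the other voters cast $i$ votes for $a$ and $j$ for $b$. Relative to voting for $c$, a voter gains $w_{i+1}u(a)$ by voting for $a$, and $w_{n-j}u(b)$ by voting for $b$. The sign of this gain depends only on her own vote. None of her steps lowers the sign, and a step to or from $c$ raises it. So a cycle contains no step to or from $c$.

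The number $k$ of votes for $c$ is therefore constant along a cycle, and every mover faces the same ratio $w_{n-j}/w_{i+1}=\rho^{k}$. Her preference between voting for $a$ and voting for $b$ never changes, so she cannot return to an earlier vote. ∎

## 3 Strong Acyclicity: Anonymous Game Forms

Throughout this section, $f$ is an anonymous FIP game form and $n\ge6$. The ballots need not be rankings.

### 3.1 Two short cycles

Two vectors are *aligned*, written $D\sim D'$, if one is a nonnegative multiple of the other. In particular, $0$ is aligned with every vector. A *direction* is a vector $q-p$, where $p$ and $q$ are distinct ballots.

**Lemma 2.** *Let $d,e$ be directions such that $s$, $s+d$, $s+e$ and $s+d+e$ are tallies. Then*
$$f(s+d)-f(s)\sim f(s+d+e)-f(s+e)\quad\text{or}\quad f(s+e)-f(s)\sim f(s+d+e)-f(s+d).$$
*In particular, taking $d=e$, consecutive differences of $f$ along a lattice line are aligned.*

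*Proof.* Let $d=q-p$ and $e=q'-p'$. At $s$ there are two distinct voters, 1 and 2, who cast $p$ and $p'$. When $p=p'$, this holds because $s+d+e$ is nonnegative.

If $D\not\sim D'$, then some $u$ satisfies $u\cdot D>0>u\cdot D'$. So if both alternatives fail, we can choose $u_1$ and $u_2$ for which
$$s\xrightarrow{1}s+d\xrightarrow{2}s+d+e\xrightarrow{1}s+e\xrightarrow{2}s$$
is a cycle of better replies. ∎

This proof works for every $n\ge2$. As an example, consider the strategyproof rule that holds a majority vote on a uniformly random pair from $\{a,b,c\}$. Let one voter cast $abc$, and let two others switch in turn from $bac$ to $cab$. The outcomes are $(\frac13,\frac23,0)$, $(\frac23,\frac13,0)$ and $(\frac13,0,\frac23)$. They are not collinear, so the rule is not FIP.

**Lemma 3.** *Let $d=q-p$ and $e=q'-p'$ be directions with $p\ne p'$, and let $s$ be a tally with $s_p,s_{p'}\ge2$. There are no affinely independent lotteries $X,Y,Z$ with*
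$$f(s+d)=f(s+2d)=X,\qquad f(s)=f(s+d+e)=Y,\qquad f(s+2d+e)=Z.$$

*Proof.* Suppose there are. By affine independence, every ranking of $X,Y,Z$ is induced by some utility vector. Let voters 1 and 2 cast $p$, let voters 3 and 4 cast $p'$, and take
$$X\succ_1Y\succ_1Z,\qquad Z\succ_2Y\succ_2X,\qquad Y\succ_3X\succ_3Z,\qquad Z\succ_4X\succ_4Y.$$
The following is a cycle of better replies, with the outcomes in braces:
$$\begin{aligned}
(p,p,p',p')\{Y\}&\xrightarrow{1}(q,p,p',p')\{X\}\xrightarrow{3}(q,p,q',p')\{Y\}\xrightarrow{2}(q,q,q',p')\{Z\}\\
&\xrightarrow{3}(q,q,p',p')\{X\}\xrightarrow{4}(q,q,p',q')\{Z\}\xrightarrow{1}(p,q,p',q')\{Y\}\\
&\xrightarrow{4}(p,q,p',p')\{X\}\xrightarrow{2}(p,p,p',p')\{Y\}.
\end{aligned}$$
This contradicts FIP. ∎

### 3.2 Three ballots

Fix three ballots $a,b,c$. Let $T_k$ be the set of tallies $(s_a,s_b,s_c)$ of $k$ votes on these ballots. The triangular grid $T_n$ is divided into two kinds of *cells*:

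- *up cells* $\{r+a,\ r+b,\ r+c\}$, with base $r\in T_{n-1}$;
- *down cells* $\{r+b+c,\ r+a+c,\ r+a+b\}$, with base $r\in T_{n-2}$.

Two cells are *neighbors* if they share an edge. A cell is *interior* if it has three neighbors. All down cells are interior, and an up cell is interior exactly when $r\ge(1,1,1)$.

A cell is *nondegenerate* if $f$ takes affinely independent values on its three vertices. Let $T^\circ=\{s\in T_n: s\ge(1,1,1)\}$.

**Lemma 4.** *All neighbors of a nondegenerate interior cell are nondegenerate.*

*Proof.* Let the vertices be $v_1,v_2,v_3$, and put $X_k=f(v_k)$. For $\{i,j,k\}=\{1,2,3\}$, the neighbor across the edge $v_iv_j$ has third vertex $\bar v_k=v_i+v_j-v_k$. Lemma 2, applied to the rhombus $v_k,v_i,\bar v_k,v_j$, gives some $\lambda\ge0$ with
$$f(\bar v_k)=X_j+\lambda(X_i-X_k)\quad\text{or}\quad f(\bar v_k)=X_i+\lambda(X_j-X_k).\tag{1}$$
If $\lambda>0$, that neighbor is nondegenerate. So if some neighbor is degenerate, we can number the vertices so that $f(\bar v_3)=X_1$.

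The tallies $\bar v_3,v_2,\bar v_1$ are consecutive on a lattice line. By Lemma 2, $f(\bar v_1)$ lies on the straight line through $X_1$ and $X_2$. The only point of this line that (1) allows is $X_2$, so $f(\bar v_1)=X_2$. Repeating the argument gives $f(\bar v_2)=X_3$. The resulting pattern is invariant under cyclic renumbering.

Put $s=\bar v_3$, $d=v_3-v_1$ and $e=v_1-v_2$. Then
$$s+d=v_2,\qquad s+2d=\bar v_1,\qquad s+d+e=v_1,\qquad s+2d+e=v_3.$$
The values of $f$ at these tallies are those forbidden by Lemma 3, with $(X,Y,Z)=(X_2,X_1,X_3)$. It remains to check that $s$ contains the required votes. Name the three ballots $p_1,p_2,p_3$ to match the vertices as follows.

- In an up cell, $v_k=r+p_k$. Then $d=p_3-p_1$, $e=p_1-p_2$ and $s=r+p_1+p_2-p_3$. Since $r\ge(1,1,1)$, we have $s_{p_1},s_{p_2}\ge2$.
- In a down cell, $v_k=r+p_1+p_2+p_3-p_k$. Then $d=p_1-p_3$, $e=p_2-p_1$ and $s=r+2p_3$. The base $r$ has $n-2\ge4$ votes, so after a cyclic renumbering $r_{p_1}\ge2$. Hence $s_{p_3},s_{p_1}\ge2$.

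Both cases contradict Lemma 3. ∎

**Theorem 5 (Rigidity).** *Let $f$ be an anonymous FIP game form with $n\ge6$, and suppose that some cell in $T^\circ$ is nondegenerate. Then, after permuting the names $a,b,c$, there are $\rho>0$ and linearly independent vectors $U,V$ such that*
$$f(s)=f(nc)+[s_a]_\rho\,U+[s_b]_{1/\rho}\,V\qquad\text{for all }s\in T_n.$$

*Proof.* **Step 1: every cell is nondegenerate.** The cells in $T^\circ$ are interior and are connected through shared edges. By Lemma 4 they are all nondegenerate. They include all interior up cells.

The down cell with base $r$ borders the up cells with bases $r+a$, $r+b$ and $r+c$. One of these is interior unless $r$ is a corner of $T_{n-2}$. So all down cells, except possibly the three corner ones, are nondegenerate.

Consider the corner down cell with vertices $t=(n-2,1,1)$, $t+a-c$ and $t+a-b$. Its edge $\{t,t+a-c\}$ belongs to the up cell with base $(n-2,1,0)$. That cell is nondegenerate, since it borders the down cell with base $(n-3,1,0)$. Hence $f(t+a-c)\ne f(t)$. By Lemma 2, $f(t+a-c)-f(t)$ is a positive multiple of $f(t)-f(t-a+c)$. The same holds with $b$ in place of $c$. The tallies $t$, $t-a+b$ and $t-a+c$ form a cell in $T^\circ$, so the two differences are independent.

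Thus all down cells are nondegenerate. Every up cell borders a down cell, so Lemma 4 completes this step.

**Step 2: the formula holds near one corner.** Adjacent tallies now have different values. By Lemma 2, $f$ maps each lattice line strictly monotonically into a straight line. For $p\in\{a,b,c\}$ and $0\le i\le3$, let $\ell^p_i$ be the straight line that contains the image of $\{s:s_p=i\}$.

Suppose that for some $i,j\le2$ the lines $\ell^a_i,\ell^a_{i+1}$ are not parallel, and neither are $\ell^b_j,\ell^b_{j+1}$. The four tallies with $s_a\in\{i,i+1\}$ and $s_b\in\{j,j+1\}$ exist because $n\ge6$, and they violate Lemma 2. The same applies to any two of the ballots. So for at least two ballots $p$, the four lines $\ell^p_0,\dots,\ell^p_3$ are parallel. Name these ballots $a$ and $b$.

Write $F(i,j)=f(i,j,n-i-j)$. The vectors $U=F(1,0)-F(0,0)$ and $V=F(0,1)-F(0,0)$ are independent by Step 1. By parallelism,
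$$F(i,j)=F(0,0)+g(i)U+h(j)V\qquad(0\le i,j\le3),$$
where $g(0)=h(0)=0$. The increments $\gamma_i=g(i+1)-g(i)$ and $\eta_j=h(j+1)-h(j)$ are positive, and $\gamma_0=\eta_0=1$.

For $i+j\le1$, collinearity of $F(i+2,j)$, $F(i+1,j+1)$ and $F(i,j+2)$ gives
$$\gamma_{i+1}\eta_{j+1}=\gamma_i\eta_j.$$
With $\rho=\gamma_1$, we obtain $\gamma_2=\rho^2$, $\eta_1=\rho^{-1}$ and $\eta_2=\rho^{-2}$. Therefore, for $i,j\le3$, the map $F$ agrees with
$$G(i,j)=F(0,0)+[i]_\rho U+[j]_{1/\rho}V.$$

**Step 3: the formula propagates.** The map $G$ sends the row $i+j=k$ into a straight line with direction $U-\rho^{1-k}V$. This direction is parallel to neither $U$ nor $V$.

Let $4\le k\le n$, and assume that $F=G$ on all earlier rows. Let $i+j=k$. Since $F$ maps lattice lines into straight lines,
$$i\ge2\ \Rightarrow\ F(i,j)\in G(i,j)+\mathbb RU,\qquad j\ge2\ \Rightarrow\ F(i,j)\in G(i,j)+\mathbb RV.\tag{2}$$
If $k\ge5$, it follows that $F=G$ at $(2,k-2)$ and $(3,k-3)$. If $k=4$, Step 2 gives the same. Hence $F$ and $G$ send row $k$ into the same straight line. Each point of the row has $i\ge2$ or $j\ge2$, so (2) gives $F=G$ on the whole row. ∎

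### 3.3 More ballots

Call $f$ *additive* on a set $B$ of ballots if there are vectors $\varphi(p)$ such that $f(s)=\Phi(s):=\sum_p s_p\varphi(p)$ for every tally of $n$ votes on $B$. The case $\rho=1$ of Theorem 5 is additive.

Given three ballots $a,b,c$, call a ballot $z$ *overriding* if $f(t+z)$ is the same for all $t\in T_{n-1}$.

**Lemma 6.** *Suppose that $f$ is additive on $\{a,b,c\}$, with $\varphi(a),\varphi(b),\varphi(c)$ affinely independent. Then $f$ is additive on the set of all ballots that are not overriding.*

*Proof.* In this proof $p,p',q$ range over $\{a,b,c\}$. Fix another ballot $z$ that is not overriding.

**Step 1: a vote for $z$ rescales the other votes.** For $t\in T_{n-1}$ put $E(t)=f(t+z)-\Phi(t)$. We claim that for adjacent $t,t'\in T_{n-1}$ there is $\lambda\ge0$ with
$$f(t'+z)-f(t+z)=\lambda\,(\Phi(t')-\Phi(t)).$$
If $E(t)=E(t')$, take $\lambda=1$. Otherwise choose $p$ with $\varphi(p)$ off the line through $E(t)$ and $E(t')$. Apply Lemma 2 with $s=t+p$, $d=z-p$ and $e=t'-t$. The differences in direction $d$ are $E(t)-\varphi(p)$ and $E(t')-\varphi(p)$, which are independent. So the differences in direction $e$ are aligned, as claimed.

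Around a cell of $T_{n-1}$, the differences of $f(\cdot+z)$ sum to zero. The differences of $\Phi$ also sum to zero, and up to scaling this is their only linear relation. So the three edges of a cell have the same $\lambda$, and hence all edges do. Thus, for some vector $W$,
$$f(t+z)=\lambda\Phi(t)+W\qquad(t\in T_{n-1}).$$
Here $\lambda>0$, because $z$ is not overriding.

**Step 2: $\lambda=1$.** Suppose not. Fix $r\in T_{n-2}$, and define $P$ by $f(r+2z)=\lambda(\Phi(r)+P)+W$. Put $D_{pq}=f(r+q+z)-f(r+q+p)$. Then
$$f(r+2z)-f(r+p+z)=\lambda(P-\varphi(p)),\qquad D_{pq}-D_{pp}=(\lambda-1)(\varphi(q)-\varphi(p)).$$
Lemma 2, with $s=r+p+q$, $d=z-p$ and $e=z-q$, gives
$$D_{pq}\sim P-\varphi(p)\quad\text{or}\quad D_{qp}\sim P-\varphi(q).$$
Taking $q=p$ shows that $D_{pp}\sim P-\varphi(p)$ for every $p$.

Now let $p\ne q$, and assume by symmetry that the first alternative holds. Either $P=\varphi(p)$, or both $D_{pq}$ and $D_{pp}$ are multiples of $P-\varphi(p)$. In the latter case $\varphi(q)-\varphi(p)$ is such a multiple too. Either way, $P$ lies on the line through $\varphi(p)$ and $\varphi(q)$. This holds for all three pairs, but the three side lines of a triangle have no common point. Hence $\lambda=1$, and we set $\varphi(z)=W$.

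**Step 3: induction.** We show that $f(s)=\Phi(s)$ for tallies on non-overriding ballots, by induction on the number of votes outside $\{a,b,c\}$. The cases of zero and one such vote are done.

Let $s=r+z+z'$, where $z,z'\notin\{a,b,c\}$ may coincide, and suppose that $\varepsilon=f(s)-\Phi(s)\ne0$. By affine independence we can choose $p$ and $p'$ such that neither $\varphi(z)-\varphi(p)$ nor $\varphi(z')-\varphi(p')$ is a multiple of $\varepsilon$.

Apply Lemma 2 at $r+p+p'$, with $d=z-p$ and $e=z'-p'$. By induction, the differences in direction $d$ are $\varphi(z)-\varphi(p)$ and $\varphi(z)-\varphi(p)+\varepsilon$. These are independent. So are the differences in direction $e$, which contradicts the lemma. ∎

## 4 Strong Acyclicity: Voting Rules

We can now state the main result.

**Theorem 7.** *Let $n\ge6$ and $m\ge3$, and let $f$ be an anonymous, robustly efficient voting rule.*

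1. *If $m\ge4$, or if $f$ is neutral, then $f$ is FIP if and only if $f=f^{RD}$.*
2. *If $m=3$ and $f$ is tops-only, then $f$ is FIP if and only if it is a geometric rule.*
3. *If $f$ is deterministic, then it is not FIP.*

To apply Theorem 5 we need a nondegenerate cell. Choose three or four candidates and arrange them in a cyclic order. The corresponding *cyclic family* consists of the rotations of this order, each followed by the remaining candidates in a fixed order. We name each ballot of the family after its top candidate.

**Lemma 8.** *Let $f$ be as in Theorem 7, and suppose that it is FIP. On the profiles formed from any three ballots $a,b,c$ of a cyclic family, $f$ coincides with a geometric rule.*

*Proof.* A candidate $x$ of the cycle is ranked below its cyclic predecessor on every ballot of the family except ballot $x$. So $x$ is dominated when $s_x=0$, and almost dominated when $s_x=1$. Candidates outside the cycle are always dominated. Hence all outcomes on $T_n$ are lotteries over $\{a,b,c\}$. Moreover, since $T_n$ is finite, there is $\kappa<1/3$ such that $f_x(s)\le\kappa$ whenever $s_x=1$.

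Extend $f$ affinely over each cell, to a continuous map on the triangle spanned by $T^\circ$. Take any lottery $Y$ over $\{a,b,c\}$ whose three probabilities all exceed $\kappa$. The closed sets
$$K_x=\{s:f_x(s)\ge Y_x\}\qquad(x=a,b,c)$$
cover the triangle, and $K_x$ misses the side $s_x=1$.

The lemma of Knaster, Kuratowski and Mazurkiewicz [1929] implies that three closed sets that cover a triangle, each missing a different side, have a common point. At that point $f=Y$. The image of the extension therefore contains a two-dimensional open set. Finitely many segments cannot cover such a set, so some cell in $T^\circ$ is nondegenerate.

Now apply Theorem 5. Efficiency gives $f(nx)=\delta_x$ for $x=a,b,c$, which determines $U$ and $V$. We obtain
$$f_a(s)=\frac{[s_a]_\rho}{[n]_\rho}=\sum_{k\le s_a}w_k,\qquad f_b(s)=\frac{[s_b]_{1/\rho}}{[n]_{1/\rho}}=\sum_{k>n-s_b}w_k .$$
This is the geometric rule with ratio $\rho$ and order $a<c<b$. ∎

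*Proof of Theorem 7.* The "if" statements follow from Proposition 1. Suppose that $f$ is FIP.

If $m=3$, a cyclic family contains one ballot for each top candidate, so Lemma 8 gives part 2. A geometric rule randomizes whenever two voters have different tops, so Lemma 8 also gives part 3.

For part 1, we first find three ballots with distinct tops on which $f=f^{RD}$. Write all geometric rules with $\rho\ge1$. In such a rule, one vote for $x$ against $n-1$ votes for $y$ gives $x$ probability $w_1$ if $x<y$, and $w_n$ if $x>y$.

**Case 1: $m=3$ and $f$ is neutral.** Rotating the candidates permutes the ballots of a cyclic family. So the probability just described is the same for $(x,y)=(a,b)$, $(b,c)$ and $(c,a)$. In any linear order, at least one of these pairs is increasing and at least one is decreasing. Hence $w_1=w_n$, and $\rho=1$.

**Case 2: $m\ge4$.** Take a cyclic family of four ballots. By Lemma 8, $f$ is geometric on each triple of them. The restriction of a geometric rule to two ballots determines $\rho$, and also the order of those two ballots when $\rho>1$. Any two triples share two ballots, so all four triples have the same $\rho$.

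Suppose that $\rho>1$. The orders of the triples agree on shared pairs, so they combine into a linear order $x_1<x_2<x_3<x_4$. Write $\delta_k=\delta_{x_k}$, $\alpha=w_{n-1}$ and $\beta=w_n$, so that $\alpha\ne\beta$. Let
$$s=(n-1)x_1+x_2,\qquad d=x_3-x_1,\qquad e=x_4-x_2.$$
Each of the tallies $s$, $s+d$, $s+e$ and $s+d+e$ uses at most three ballots. Omitting the common term $(1-\alpha-\beta)\delta_1$, their outcomes are
$$\alpha\delta_1+\beta\delta_2,\qquad \alpha\delta_2+\beta\delta_3,\qquad \alpha\delta_1+\beta\delta_4,\qquad \alpha\delta_3+\beta\delta_4 .$$
The differences in direction $d$ are
$$-\alpha\delta_1+(\alpha-\beta)\delta_2+\beta\delta_3\quad\text{and}\quad\alpha(\delta_3-\delta_1).$$
The differences in direction $e$ are
$$\beta(\delta_4-\delta_2)\quad\text{and}\quad-\alpha\delta_2+(\alpha-\beta)\delta_3+\beta\delta_4.$$
Neither pair is aligned, contrary to Lemma 2. Hence $\rho=1$.

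**From three ballots to all ballots.** Let $B$ be a maximal set of ballots that contains the triple just found and on which $f=f^{RD}$. Suppose that $B\ne A$. Then there are $p\in B$ and $z\notin B$ that differ by one swap of adjacent candidates.

Complete $p$ to a triple of ballots in $B$ with distinct tops, and apply Lemma 6 to this triple. No ballot of $B$ is overriding. If $z$ is not overriding either, then $f$ is additive on $B\cup\{z\}$. Efficiency gives $n\varphi(q)=f(nq)=\delta_{\mathrm{top}(q)}$ for each ballot $q$ in this set. So $f=f^{RD}$ on $B\cup\{z\}$, contrary to maximality.

Thus $z$ is overriding, with constant outcome $Z=f((n-1)p+z)$. In the profile $(n-1)p+z$, every candidate other than $\mathrm{top}(p)$ and $\mathrm{top}(z)$ is dominated. Hence $Z_x\ge1/2$ for some $x$. Choose a ballot $q$ of the triple with $\mathrm{top}(q)\ne x$. In the profile $(n-1)q+z$ the candidate $x$ is almost dominated, and the outcome is again $Z$. This contradicts robust efficiency. Therefore $B=A$. ∎

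For deterministic rules, the cycles are short and occur in almost every large electorate.

**Corollary 9.** *Let $n\ge6$ and $m\ge3$, and let $f$ be deterministic, anonymous and robustly efficient. Suppose that each of the six rankings of some three candidates is held by at least two voters. Then the game has a better-reply cycle with at most four moving voters and at most eight steps. If preferences are independent and uniformly random, such a cycle exists with probability at least $1-(n+5)(5/6)^{n-1}$.*

*Proof.* Use a cyclic family on these three candidates. The proof of part 3 of Theorem 7 uses FIP only through the conclusions of Lemmas 2 and 3 on $T_n$, so one of these conclusions fails. The corresponding cycle depends only on how its two or four movers rank the three candidates, and it needs no ranking more than twice. By anonymity, any voters with those rankings can take the roles. The probability estimate is a union bound over the six rankings. ∎

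## 5 Relaxing the Assumptions

Both halves of robust efficiency are needed. The priority rule is anonymous, deterministic, efficient and FIP [Kukushkin, 2011]. A proper mixture of $f^{RD}$ with the uniform lottery is FIP and meets the bound of $1/3$, but it is not efficient.

Anonymity is needed as well, even for deterministic rules. The next proof uses the backward induction argument of Kukushkin [1999].

**Proposition 10.** *For $n\ge2^m$ there is a non-anonymous, deterministic, robustly efficient rule that is FIP.*

*Proof.* Assign a different voter $i_S$ to each set $S\subseteq C$. Start with $S=\emptyset$, and let $x$ be the top choice of $i_S$. If $x\in S$, elect $x$. Otherwise replace $S$ by $S\cup\{x\}$ and repeat. The winner is ranked first by two voters, so it is not almost dominated.

Suppose there is a cycle, and take a moving voter $i_S$ with $S$ maximal. She can change the outcome only when she is consulted. In that case the outcome depends only on her ballot and on the ballots of voters $i_{S'}$ with $S'\supsetneq S$, who never move. So each of her ballots has a fixed value to her, and she cannot return to an earlier one. ∎

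The next two results concern three candidates. Their proofs are in the appendix.

**Proposition 11.** *For $m=3$ and $n\ge9$, there is an anonymous, neutral, efficient FIP rule other than $f^{RD}$ that gives every almost dominated candidate probability at most $1/3$.*

So the strict inequality in robust efficiency cannot be weakened.

For the last example, let $C=\mathbb Z_3$, let $k\ge2$, and let $n\in\{3k-2,3k-1\}$. Then one or two candidates have at least $k$ first places. The *cyclic quota rule* elects the unique $x$ such that $x$ has at least $k$ first places and $x-1$ has fewer than $k$. This rule is deterministic, anonymous and robustly efficient.

**Proposition 12.** *The cyclic quota rule is FBRP whenever $n=3k-2$. It is FIP when $n=5$.*

Thus Theorem 7 fails for five voters and three candidates. Also, for three candidates, its third part cannot be strengthened from better replies to best replies.

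## 6 Conclusions and Future Work

The table lists the FIP rules among the anonymous, robustly efficient rules with $n\ge6$ voters.

| Class of rules | $m=3$ | $m\ge4$ |
|---|---|---|
| Deterministic | none | none |
| Neutral | $f^{RD}$ | $f^{RD}$ |
| Tops-only | geometric rules with $\rho\ge1$ and $w_n<1/3$ | $f^{RD}$ |
| All | must be geometric on each cyclic family; not fully classified | $f^{RD}$ |

**Implications for iterative voting.** The convergence theorem for Plurality restricts voters to direct replies. Theorem 7 shows that a restriction of some kind cannot be avoided by choosing another deterministic, anonymous, robustly efficient rule. A designer who wants convergence under such a rule must rely on the choice of replies, the order of play, the initial state or special preferences. This supports the emphasis that Meir et al. [2016] place on restricted and weak acyclicity.

**Open directions.**

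1. For $m\ge4$ and large $n$, can a deterministic, anonymous, robustly efficient rule be FBRP? Our argument does not decide this, because a best reply may leave a chosen triple of ballots.
2. Our cycles need not be reachable from the truthful profile. Which rules are FIP from the truth?
3. For $m=3$, it remains to classify the randomized rules that are neither neutral nor tops-only.

## Appendix: Proofs

Both rules below are tops-only, so we identify a ballot with its top candidate.

**Proof of Proposition 11.** Call a tally *split* if every candidate has a vote and none has more than $n-3$ votes. At split tallies use the uniform lottery. At all other tallies use Plurality with uniformly random tie-breaking. An almost dominated candidate has at most one vote, and a dominated candidate has none. So all the stated properties except FIP are immediate.

Suppose there is a cycle, and take a shortest one. Consecutive steps are then made by different voters, since otherwise they could be merged. No step joins two split tallies.

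Suppose first that the cycle has no split tally. It then has no tally with $s_x\ge n-2$, because such a tally and all its non-split neighbors elect $x$. So at each tally one candidate has no votes and the other two have at least three each. The candidate without votes is therefore the same throughout. Every step moves a vote to the mover's preferred candidate among the other two, which is impossible in a cycle.

Now take a split tally on the cycle. Suppose all its entries are at most $n-4$. Then at most one entry equals $1$, and only the voter who casts that lone vote can cross between this tally and a non-split one. She would make two consecutive steps. Hence every split tally on the cycle has an entry $s_x=n-3$.

A step from such a tally does not lower $s_x$, since the tally would remain split. It therefore leads to the outcome $\delta_x$. The following step leaves $s_x\ge n-4>n/2$, so it must lead to a split tally, again with $s_x=n-3$. The cycle thus alternates between $\delta_x$ and the uniform lottery.

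Steps to $\delta_x$ never leave $x$, and steps to the uniform lottery never join $x$. Each voter makes steps of only one of these kinds, so in a cycle nobody joins or leaves $x$. The three voters who do not vote for $x$ then alternate between agreeing and dividing two to one. Only the voter who has just broken their agreement can restore it, which gives two consecutive steps by one voter. This is a contradiction. ∎

**Proof of Proposition 12.** Let $H$ be the graph that joins adjacent tallies with different winners. An edge or a step has *type $x$* if its two winners are $x$ and $x+1$. Candidate $x$ wins only if $s_x\ge k$, and $x+1$ wins only if $s_x<k$. So edges of type $x$ join the row $s_x=k$ to the row $s_x=k-1$. They are part of a zigzag path, and hence form a forest.

A voter who prefers $x$ to $x+1$ makes steps of type $x$ only by joining $x$. Any other voter makes them only by leaving $x$. Say that a voter is in *class $y$* if $y$ is her middle candidate. If her ranking is $y-1\succ y\succ y+1$, she never joins $y+1$. If it is the reverse, she never leaves $y+1$. This gives the following fact.

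$(\ast)$ *In a cycle, a moving voter of class $y$ alternates between the votes $y-1$ and $y$. Her steps have type $y-1$ in one direction and type $y$ in the other.*

In particular, a cycle has equally many moves in the two directions between any two votes.

**The case $n=3k-2$.** Let $v_x$ be the tally with $k$ votes for $x$ and $k-1$ for each other candidate. A tally with winner $x$ that meets edges of both types $x$ and $x-1$ has $s_x=k$ and $s_{x-1}=k-1$, so it equals $v_x$. The only edge of type $x$ at $v_x$ leads to $v_{x+1}$. Since each type forms a forest, the triangle $v_0v_1v_2$ is the only circuit of $H$. All other edges are bridges, which a cycle crosses equally often in both directions.

A voter who moves along the triangle can elect any candidate, so her best reply goes to her favorite. By $(\ast)$, this is a move from her middle candidate $y$ to $y-1$. Moves between $y$ and $y-1$ are balanced in total and on the bridges. Hence a best-reply cycle uses no edge of the triangle.

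Outside the triangle, edges of different types share no tally. So all steps of the cycle have one type, contrary to $(\ast)$.

**The case $n=5$.** Write tallies as $s_0s_1s_2$. The edges of types $0$, $1$ and $2$ form the paths
$$122,221,131,230,140;\qquad 212,122,113,023,014;\qquad 221,212,311,302,401.$$
So $H$ is a triangle with three pendant paths. The three edges of the triangle involve three different pairs of votes. Moves between each pair are balanced in total and on the bridges, so a cycle crosses every edge equally often in both directions.

Opposite crossings of an edge require opposite preferences. Hence every class that moves has at least two voters, and at most two classes move. By cyclic symmetry, assume that nobody moves between the votes $1$ and $2$.

A single edge cannot carry a cycle, by $(\ast)$. The cycle therefore lies on the path
$$140,\ 230,\ 131,\ 221,\ 122,\ 212,\ 311.$$
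The edges of this path alternate between the vote pairs $\{0,1\}$ and $\{0,2\}$, so both class $1$ and class $0$ move. By $(\ast)$, class $1$ makes a step of type $0$, which forces a visit to $131$. Likewise class $0$ makes a step of type $2$, which forces a visit to $311$.

Consider a visit to $311$. The cycle enters and leaves it through two different voters of class $0$, and both vote for $0$ at that moment. To reach $131$ later, two voters of class $1$ must also be voting for $0$ at that moment. This requires four votes for $0$, and there are only three. ∎
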